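\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{mydefinition}{\bf Definition}
\newtheorem{myremark}{Remark}
\newtheorem{myexample}{\it Example}

\begin{document}

\title{A Short Proof of the Two-Modular\\ Fourier Inversion Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the inversion formula of Hong, Viterbo
and Belfiore for the two-modular Fourier transform (TMFT) of a function
$f:\mathbb{F}_2^n\rightarrow{\cal R}$, where ${\cal R}$ is a ring with identity
of characteristic $2$. The formula reduces to the fact that a nonzero bit vector
has exactly one rightmost $1$. The proof needs no subgroup decomposition, fast
transform, or successive cancellation of sums, and ${\cal R}$ need not be finite
or commutative. The same computation recovers $f$ from its last Fourier
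coefficient alone, and gives an exact criterion for the formula to hold under
other surjective linear labelings of the representation matrices.
\end{abstract}

\begin{IEEEkeywords}
Two-modular Fourier transform, Fourier inversion, binary functions, Kronecker
product
\end{IEEEkeywords}

\section{Introduction}

Fourier transforms turn convolutions into products, and an inversion formula
brings the result back to the time domain. For complex-valued functions on a
finite group $G$, the inverse is obtained by taking traces and dividing by $|G|$
\cite{Serre77,Diaconis88}. This division is impossible when
$G=(\mathbb{F}_2^n,+)$ and the function takes values in a ring ${\cal R}$ of
characteristic $2$.

For this setting, with ${\cal R}$ finite and commutative, Hong, Viterbo and
Belfiore introduced the {\em two-modular Fourier transform} (TMFT) \cite{HVB16},
following a preliminary version \cite{BHV15}. Their main result,
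\cite[Th.~1]{HVB16}, is an inversion formula in which the top right entry of a
matrix plays the part of the trace. The TMFT has since been suggested as a model
for fast multiplication in modular group algebras arising in cryptography
\cite{BCCD23}. A different modular transform, based on the block decomposition
of the group algebra, is studied for cyclic and symmetric groups in
\cite{Walters24}.

The proof in \cite{HVB16} splits $G$ into three factors for each Fourier
coefficient and expands that coefficient by the fast TMFT. It then determines
the surviving terms in two cases, and cancels the resulting sums against one
another in turn. We are not aware of any later proof.

In this paper, we replace these steps with one observation: {\em the top right
entry of the $k$-th representation matrix of $x\in G$ tests whether the
rightmost $1$ of $x$ is in position $k$}. Every nonzero $x$ passes exactly one
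of these $n$ tests, and the zero vector passes none. The inversion formula then
follows by exchanging two sums.

The transform, the corner operator and the inversion formula are all due to
\cite{HVB16}, but no result of that paper is assumed here. The plan of deducing
inversion from an identity that does not involve $f$ is taken from the classical
proof over $\mathbb{C}$.

The paper proceeds as follows. Section~\ref{secBack} recalls the classical
argument and two rules for Kronecker products. Section~\ref{secTMFT} defines the
TMFT, and Section~\ref{secInv} proves the inversion formula.
Section~\ref{secProp} collects three further consequences of the same
computation.

\section{Background}\label{secBack}

\subsection{Fourier inversion for $f:G\rightarrow\mathbb{C}$}

Let $\rho$ run over the inequivalent irreducible complex representations of a
finite group $G$, and let $d_\rho$ be the dimension of $\rho$. The usual proof
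of Fourier inversion \cite[Sec.~6.2]{Serre77}, \cite[Chap.~2]{Diaconis88}
substitutes $\hat f(\rho)=\sum_g f(g)\rho(g)$ into the claimed formula,
exchanges the sums, and applies
\begin{equation}\label{eq:classical}
\frac{1}{|G|}\sum_\rho d_\rho\,\mathrm{Tr}\,\rho(x)=
\begin{cases}
1 & \text{if $x$ is the identity,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
We use (\ref{eq:classical}) only as a guide.

\subsection{Kronecker products}

For square matrices over $\mathbb{F}_2$, with $A,C$ of one size and $B,D$ of one
size, we have the mixed-product rule
\begin{equation}\label{eq:mixed}
(A\otimes B)(C\otimes D)=(AC)\otimes(BD).
\end{equation}
Let $\Phi(A)$ denote the top right entry of a square matrix $A$ over any ring.
(For size $2^k$, this is the operator $\Phi_k$ of \cite{HVB16}.) The map $\Phi$
is linear. Since the top right block of $A\otimes B$ is $\Phi(A)B$, we also have
\begin{equation}\label{eq:cornerprod}
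\Phi(A\otimes B)=\Phi(A)\Phi(B).
\end{equation}

\section{The two-modular Fourier transform}\label{secTMFT}

From now on, $n\geq1$, $G=(\mathbb{F}_2^n,+)$, and ${\cal R}$ is any ring with
identity of characteristic $2$. We identify $\mathbb{F}_2$ with the central
subring $\{0,1\}$ of ${\cal R}$. Bits are numbered from the right, so that
$g=(g_n,\ldots,g_1)$, and ${\bf 1}_k$ denotes the all-one vector of length $k$.

For a bit $b$ and a vector ${\bf b}=(b_k,\ldots,b_1)$, let
\[
E_b\triangleq\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad
E_{\bf b}\triangleq E_{b_k}\otimes\cdots\otimes E_{b_1}.
\]
For $k=1,\ldots,n$, the {\em labeling} $\tau_k:G\rightarrow\mathbb{F}_2^k$ of
\cite[(21)--(23)]{HVB16} sends $g$ to $(0,g_{k-1},\ldots,g_1)$ if $g_k=0$, and
to the complement of this vector if $g_k=1$. In other words, it adds $g_k$ to
every entry:
\begin{equation}\label{eq:tau}
\tau_k(g)=(g_k,\;g_k+g_{k-1},\;\ldots,\;g_k+g_1).
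\end{equation}

\begin{mydefinition}\label{def:TMFT}
({\bf TMFT} \cite{HVB16}). The Fourier coefficients of $f:G\rightarrow{\cal R}$
are
\[
\hat f_0\triangleq\sum_{g\in G}f(g),\qquad
\hat f_k\triangleq\sum_{g\in G}f(g)E_{\tau_k(g)},
\]
where $k=1,\ldots,n$. $\hfill\square$
\end{mydefinition}

\begin{mylemma}\label{lem:product}
For $g,h\in G$ and $k=1,\ldots,n$, we have
$E_{\tau_k(g)}E_{\tau_k(h)}=E_{\tau_k(g+h)}$. $\hfill\square$
\end{mylemma}

{\em Proof}: For bits, $E_aE_b=E_{a+b}$. Hence
$E_{\bf a}E_{\bf b}=E_{{\bf a}+{\bf b}}$ by (\ref{eq:mixed}), and $\tau_k$ is
linear by (\ref{eq:tau}). $\hfill\square$

\section{The inverse two-modular Fourier transform}\label{secInv}

We first read off the top right entry of each representation matrix.

\begin{mylemma}\label{lem:corner}
For $x\in G$ and $k=1,\ldots,n$, the entry $\Phi(E_{\tau_k(x)})$ is $1$ if $x$
has its rightmost $1$ in position $k$, and is $0$ otherwise. $\hfill\square$
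\end{mylemma}

{\em Proof}: By (\ref{eq:cornerprod}) and (\ref{eq:tau}),
\[
\Phi(E_{\tau_k(x)})=x_k(x_k+x_{k-1})\cdots(x_k+x_1).
\]
This product of bits is $1$ exactly when $x_k=1$ and
$x_{k-1}=\cdots=x_1=0$. $\hfill\square$

\begin{mytheorem}\label{th:inverse}
({\bf Inverse TMFT}). Let ${\cal R}$ be a ring with identity of characteristic
$2$. For every $f:G\rightarrow{\cal R}$ and $h\in G$,
\begin{equation}\label{eq:inverse}
f(h)=\hat f_0+\sum_{k=1}^n\Phi\big(\hat f_kE_{\tau_k(h)}\big).
\end{equation}
$\hfill\square$
\end{mytheorem}

{\em Proof}: By Lemma~\ref{lem:product} and the linearity of $\Phi$,
\[
\sum_{k=1}^n\Phi\big(\hat f_kE_{\tau_k(h)}\big)
=\sum_{g\in G}f(g)\sum_{k=1}^n\Phi\big(E_{\tau_k(g+h)}\big).
\]
The vector $g+h$ has exactly one rightmost $1$ if $g\neq h$, and none if $g=h$.
By Lemma~\ref{lem:corner}, the right-hand side is therefore
$\sum_{g\neq h}f(g)=\hat f_0-f(h)$. Since $-1=1$ in ${\cal R}$, this is
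(\ref{eq:inverse}). $\hfill\square$

Taking $h$ to be the binary expansion of $j\in\{0,\ldots,2^n-1\}$ gives
\cite[Th.~1]{HVB16} as stated there.

\begin{myexample}
Table~\ref{tab:corners} lists the top right entries for $n=3$, below a row of
ones that accounts for $\hat f_0$. Every column except the first contains
exactly two ones. The column sums modulo $2$ thus form the indicator of the
identity element, just as in (\ref{eq:classical}). $\hfill\square$
\end{myexample}

\begin{table}[t]
\centering
\caption{Top right entries for $G=\mathbb{F}_2^3$}\label{tab:corners}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c||cccccccc|}
\hline
$x$ & 000 & 001 & 010 & 011 & 100 & 101 & 110 & 111\\ \hline\hline
constant              & 1&1&1&1&1&1&1&1\\
$\Phi(E_{\tau_1(x)})$ & 0&1&0&1&0&1&0&1\\
$\Phi(E_{\tau_2(x)})$ & 0&0&1&0&0&0&1&0\\
$\Phi(E_{\tau_3(x)})$ & 0&0&0&0&1&0&0&0\\ \hline
sum mod $2$           & 1&0&0&0&0&0&0&0\\ \hline
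\end{tabular}
\end{table}

\begin{myremark}
Lemma~\ref{lem:product} is contained in \cite[Lemmas~1 and~3]{HVB16}. There, the
additivity of $\tau_k$ is verified in four cases in an appendix and is used for
the convolution theorem. The closed form (\ref{eq:tau}) makes it immediate. The
fact that $\Phi(E_{\bf b})=1$ only for ${\bf b}={\bf 1}_k$ is
\cite[Property~4]{HVB16}, and the original proof also arrives, after its
expansion and case analysis, at the sums of $f(g)$ over those $g$ for which
$g+h$ has its rightmost $1$ in a given position. The saving here has two
sources. Working with the single vector $g+h$ removes the expansion and the
cases. Noticing that the ranges of these sums partition $G\setminus\{h\}$
removes the successive cancellations. $\hfill\square$
\end{myremark}

\begin{myremark}\label{rem:tree}
The labeling tree and the table of basis vectors in
\cite[Fig.~1, Table~IV]{HVB16} use the running sums
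\[
\tau'_k(g)=(g_k,\;g_k+g_{k-1},\;\ldots,\;g_k+g_{k-1}+\cdots+g_1),
\]
which differ from the formal definition (\ref{eq:tau}) when $k\geq3$. For
example, $\tau_3(010)=010$, while $\tau'_3(010)=011$. Our proof covers both
conventions. Indeed, $\tau'_k$ is linear, and $\tau'_k(x)={\bf 1}_k$ exactly
when $x_k=1$ and $x_{k-1}=\cdots=x_1=0$, so both lemmas hold for $\tau'_k$.
$\hfill\square$
\end{myremark}

\section{TMFT Properties}\label{secProp}

The results of this section are not needed for Theorem~\ref{th:inverse}. For
completeness, we begin with the convolution theorem \cite[Th.~3]{HVB16} and its
usual proof. For $r,s:G\rightarrow{\cal R}$, let
$(r\ast s)(w)\triangleq\sum_{h\in G}r(w+h)s(h)$.

\begin{mytheorem}
({\bf Convolution Theorem}). For $k=0,\ldots,n$, we have
$\widehat{(r\ast s)}_k=\hat r_k\hat s_k$. $\hfill\square$
\end{mytheorem}

{\em Proof}: Put $E_{\tau_0(g)}\triangleq1$. The entries of $E_{\tau_k(g)}$ are
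central in ${\cal R}$, so Lemma~\ref{lem:product} gives
$\hat r_k\hat s_k=\sum_{g,h}r(g)s(h)E_{\tau_k(g+h)}$. Now substitute $g=w+h$.
$\hfill\square$

Next, we show that a single term of (\ref{eq:inverse}), evaluated at a shifted
point, already inverts the transform.

\begin{mytheorem}
({\bf One-Term Inverse}). Let $d=(1,0,\ldots,0)\in G$. For every
$f:G\rightarrow{\cal R}$ and $h\in G$,
\[
f(h)=\Phi\big(\hat f_nE_{\tau_n(h+d)}\big).
\]
$\hfill\square$
\end{mytheorem}

{\em Proof}: By Lemma~\ref{lem:product}, the right-hand side equals
$\sum_g f(g)\Phi(E_{\tau_n(g+h+d)})$. The only vector with its rightmost $1$ in
position $n$ is $d$, so Lemma~\ref{lem:corner} leaves only the term $g=h$.
$\hfill\square$

That $\hat f_n$ determines $f$ is a matrix form of the known isomorphism
$\mathbb{F}_2[G]\cong\mathbb{F}_2[X_1,\ldots,X_n]/(X_1^2,\ldots,X_n^2)$; see,
e.g., the proof of \cite[Prop.~5.15]{Tomar26}.

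Finally, among surjective linear labelings, a partition of the kind used in our
proof is necessary as well as sufficient for (\ref{eq:inverse}).

\begin{mytheorem}
({\bf Admissible Labelings}). For $k=1,\ldots,n$, replace $\tau_k$ in
Definition~\ref{def:TMFT} and in (\ref{eq:inverse}) by a surjective linear map
$\lambda_k:G\rightarrow\mathbb{F}_2^k$. Then (\ref{eq:inverse}) holds for all
$f$ and $h$ if and only if the sets $A_k=\lambda_k^{-1}({\bf 1}_k)$ partition
$G\setminus\{{\bf 0}\}$. $\hfill\square$
\end{mytheorem}

{\em Proof}: Lemma~\ref{lem:product} holds for $\lambda_k$ by linearity, and
$x\mapsto\Phi(E_{\lambda_k(x)})$ is the indicator of $A_k$ by
(\ref{eq:cornerprod}). If the $A_k$ partition $G\setminus\{{\bf 0}\}$, the proof
of Theorem~\ref{th:inverse} therefore applies.

Conversely, apply (\ref{eq:inverse}) to the indicator of ${\bf 0}$, for which
$\hat f_0=1$ and each $\hat f_k$ is an identity matrix. For $h\neq{\bf 0}$, we
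obtain $\sum_{k=1}^n\Phi(E_{\lambda_k(h)})=1$, so the $A_k$ cover
$G\setminus\{{\bf 0}\}$. By surjectivity $|A_k|=2^{n-k}$, and these sizes add up
to $2^n-1$. Hence the cover is a partition. $\hfill\square$

\section{Conclusions}

We have derived the inverse TMFT on $\mathbb{F}_2^n$, over any ring with
identity of characteristic $2$, from two rules for Kronecker products and the
classification of nonzero bit vectors by their rightmost $1$. In the inversion
formula, $\hat f_0$ is the sum of all samples of $f$, and the other $n$ terms
together contain every sample except $f(h)$ exactly once. Adding the two leaves
$f(h)$.

\begin{thebibliography}{9}

\bibitem{Serre77}
J.-P. Serre, {\em Linear Representations of Finite Groups}. New York: Springer,
1977.

\bibitem{Diaconis88}
P. Diaconis, {\em Group Representations in Probability and Statistics}. Hayward,
CA: Institute of Mathematical Statistics, 1988.

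\bibitem{HVB16}
Y. Hong, E. Viterbo, and J.-C. Belfiore, ``The two-modular Fourier transform of
binary functions,'' {\em IEEE Trans. Inf. Theory}, 2016,
doi:10.1109/TIT.2016.2545678. Numbering follows arXiv:1603.06173.

\bibitem{BHV15}
J.-C. Belfiore, Y. Hong, and E. Viterbo, ``Harmonic analysis of binary
functions,'' in {\em Proc. IEEE Information Theory Workshop}, 2015.

\bibitem{BCCD23}
M. Bombar, G. Couteau, A. Couvreur, and C. Ducros, ``Correlated pseudorandomness
from the hardness of quasi-abelian decoding,'' arXiv:2306.03488, 2023.

\bibitem{Walters24}
J. Walters, ``Unitary and modular Fourier transforms of the symmetric group over
finite fields,'' arXiv:2404.05796, 2024.

\bibitem{Tomar26}
T. S. Tomar, ``Lower bounds for inner product and Kronecker powers: composite
moduli, threshold gates, and linear circuits of every depth,''
arXiv:2612.00720, 2026.

\end{thebibliography}

\end{document}
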